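# Sampling with max-structure reduces to smooth sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling in $\mathbb R^d$ when the potential is a maximum of smooth functions indexed by a convex subset of $\mathbb R^n$. Nesterov smoothing makes this problem smooth, but the resulting condition number grows with a squared Lipschitz constant, which is often of order $d$. We give a reduction that avoids this loss. Under a log-Sobolev inequality, it calls an arbitrary smooth sampler a number of times that is polynomial in $n$, linear in the condition number of the smooth pieces, and polylogarithmic in the dimension, the Lipschitz constant and the accuracy. The pieces need not be convex. We also show that $\Omega(\min\{n,d\})$ calls and queries are necessary. Consequently, the maximum of $n$ well-conditioned potentials can be sampled with $d^{o(1)}$ queries if and only if $n=d^{o(1)}$.

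## I. Introduction

Sampling from a density $\pi\propto e^{-s}$ is a basic task in Bayesian inference, and its query complexity is now very small when $s$ is smooth. For a well-conditioned potential, $d^{o(1)}$ gradient queries suffice [2], even if convexity is replaced by a log-Sobolev inequality (LSI) [3]. These results say nothing about a potential with a kink.

Fan, Yuan, Liang and Chen [1] studied the non-smooth potentials
$$s(x)=\max_{y\in\mathcal Y}F_y(x),\qquad F_y(x)=f(x)+\langle h(x),y\rangle-g(y),\tag{1}$$
where $f$ and $h$ are smooth, $g$ is convex, and $\mathcal Y\subset\mathbb R^n$ is convex and compact. Their main application is a worst-case posterior $s=f+\max_i h_i$, where $h_i$ is the negative log-likelihood of the $i$th perturbed dataset. There each $F_y$ defines an ordinary posterior for reweighted data, so we call the $F_y$ *nominal potentials*.

The method of [1] passes one smoothed potential to a smooth sampler. That potential can be far worse conditioned than every $F_y$. We therefore ask:

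*Is a sampler for the nominal potentials enough to sample their maximum?*

Rejection sampling is not enough, since even the best nominal potential can have acceptance probability $d^{-\Omega(n)}$. We show that $\mathrm{poly}(n)$ nominal samples nevertheless suffice for each step of the proximal sampler, up to logarithms. The key fact is that, under a localized nominal law, the vector $h(X)$ is nearly Gaussian down to probabilities exponentially small in $n$, however large its Jacobian is. The tiny acceptance probability can thus be computed within a constant factor from a mean and a covariance. These estimates guide a branching process to the target.

**Related Works.** Nesterov smoothing [1], [4] and Moreau smoothing [5] give smoothness constants proportional to a squared Lipschitz constant. A final rejection step removes the smoothing bias but keeps this factor [6]. The proximal sampler [7], [8] pays the same factor through its step size [9], [10], or assumes a sampling oracle for the non-smooth part [11]. In optimization, robust problems reduce to nominal ones [12]. Lagrangian methods for sampling [13] enforce constraints in expectation, which gives a different target from (1).

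Our algorithm uses several known ideas. Its cutting-plane step uses accuracy certificates [14]. Passing from approximate normalizing constants to accurate samples follows [15], and the branching follows [16]. Guiding a diffusion with particles or with matched moments is common in generative modeling [17], [18]. The new ingredient is the error bound for moment matching. Its closest relatives are second-order Poincaré inequalities [19], [20], which give additive errors and involve the size of the gradient. We prove it by martingale embedding, in the spirit of [21]. Our lower bound adapts matrix–vector arguments for Gaussian sampling [22], [23].

The contributions are the following.

i) We reduce sampling from (1) to smooth sampling, with an overhead polynomial in $n$ and polylogarithmic in the Lipschitz constant (Proposition 4).

ii) We prove a relative-error Gaussian approximation for maps with small Hessian. It depends on neither the dimension nor the Jacobian (Proposition 2).

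iii) We show that polynomial dependence on $n$ is necessary (Proposition 5). This determines when a maximum of well-conditioned potentials has subpolynomial complexity.

## II. Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $J_h$ for the Jacobian of $h$. The $y$-space carries a norm $\|\cdot\|_{\mathcal Y}$ with dual $\|\cdot\|_{\mathcal Y}^*$. The letters $c,C$ denote universal constants, and $\xi$ is an independent standard Gaussian vector.

We recall some standard facts [24]. A $(1/\tau)$-strongly convex potential gives LSI with constant $\tau$. This implies the Poincaré inequality with constant $\tau$ and Talagrand's inequality $W_2^2\le2\tau\,\mathrm{KL}$. It also implies that 1-Lipschitz functions are sub-Gaussian with variance proxy $\tau$. LSI constants add under independent sums.

### A. Nesterov smoothing

Subtract $\beta$ times a $\sigma$-strongly convex function with range $[0,D]$ inside the maximum in (1). If $h$ is $\lambda_h$-Lipschitz and every $F_y$ is $L$-smooth, the result has smoothness $L+\lambda_h^2/(\beta\sigma)$. For total variation error $\mathcal E$, one takes $\beta=\mathcal E/D$ [1].

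The second term hides the dimension. Split $x=(x',x'')$ into halves and take the maximum of
$$V_\pm(x)=\tfrac34|x|^2\pm\tfrac14\left(|x'|^2-|x''|^2\right).$$
Both pieces have condition number 2. On the kink, however, the entropic smoothing has curvature at least $|x|^2/(4\beta)$, which is of order $d/\beta$ at the typical radius. Smooth sampling at condition number $\kappa$ needs $\tilde\Omega(\min\{\sqrt\kappa,d\})$ queries in the worst case [22]. So no guarantee based only on the smoothed condition number can be subpolynomial in $d$.

### B. Smooth sampling

We use [3, Theorem 1]. Let $d\ge2$, let $V\in C^2(\mathbb R^d)$ be $L_V$-smooth, and suppose $e^{-V}$ satisfies LSI with constant $\kappa/L_V$. For every $a>0$ and every starting point $x_0$, total variation error $\delta<1/4$ is reached with
$$C_a\,\kappa\left(d+\kappa+\delta^{-1}+|\nabla V(x_0)|^2/L_V\right)^a\tag{2}$$
gradient queries.

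The proximal sampler with step $\eta$ draws $u\sim\mathcal N(x_j,\eta I)$ and then draws $x_{j+1}$ from
$$\nu_u(x)\propto\exp\left(-s(x)-|x-u|^2/(2\eta)\right).$$
Let $\mu_j$ be the law of $x_j$. The following bounds involve no smoothness constant [8, Theorems 1–3].

- If $\pi$ satisfies LSI with constant $C_\pi$, then $\mathrm{KL}(\mu_j\|\pi)\le(1+\eta/C_\pi)^{-2j}\,\mathrm{KL}(\mu_0\|\pi)$.
- If $\pi$ is log-concave, then $W_2(\mu_j,\pi)$ is nonincreasing and $\mathrm{KL}(\mu_j\|\pi)\le W_2^2(\mu_0,\pi)/(j\eta)$.

## III. Reduction to smooth sampling

Section III-A describes a sampler for $\nu_u$. Sections III-B and III-C give the estimates behind it. Proofs are deferred to the Appendix.

### A. Problem setup and algorithm

Let $d,n\ge2$. The set $\mathcal Y$ and the continuous convex function $g$ are known, and $R=\max_{\mathcal Y}\|y\|_{\mathcal Y}>0$. We assume that $f,h$ are $C^2$ and that, for all $\theta\in\mathbb R^n$,
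$$\|\nabla^2f\|\le L_f,\qquad \|\nabla^2\langle\theta,h\rangle\|\le L_h\|\theta\|_{\mathcal Y},\qquad |J_h(0)^\top\theta|\le\lambda_h\|\theta\|_{\mathcal Y}.$$
Compared with [1], we require two continuous derivatives, but we bound the Jacobian only at the origin. Every $F_y$ is $L$-smooth with $L=L_f+RL_h>0$.

We count two operations, and treat all other computation as free.

- A *query* at $(x,y)\in\mathbb R^d\times\mathbb R^n$ returns $f(x)$, $h(x)$ and $\nabla f(x)+J_h(x)^\top y$. One gradient of the smoothed potential in [1] costs two queries.
- A *smooth call*, given $y\in\mathcal Y$, $b\in\mathbb R^d$ and $0<v\le1/(3L)$, returns a sample from
$$p^y_{v,b}(x)\propto\exp\left(-F_y(x)-|x-b|^2/(2v)\right).$$
This potential has condition number at most 2.

Let $\Gamma$, larger than a universal constant, be a known upper bound on
$$d,\quad n,\quad 1/\mathcal E,\quad (|\nabla f(0)|+R\lambda_h)/\sqrt L,\quad R\|h(0)\|^*_{\mathcal Y},\quad \max_{\mathcal Y}|g|.$$
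Put $\ell=\lceil\log\Gamma\rceil$. The notation $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is at most $e^{-c\ell^2}$; it remains negligible after multiplication by $\Gamma^C$. The parameters are
$$N=n\ell^2,\qquad \eta=\frac1{nLN^{3/2}},\qquad \gamma=\frac1{N\ell^3},\qquad K=N\ell^5,\qquad M=K\ell^3.$$

Fix a center $u$ with $|u|\le\Gamma^{20}/\sqrt L$. While sampling $\nu_u$, we rescale $x$ so that $\eta=1$. By John's theorem, we also choose coordinates on $\mathbb R^n$ in which $\sqrt n|\theta|\le\|\theta\|_{\mathcal Y}/R\le n|\theta|$, and we transform $h$ so that $\langle h,y\rangle$ is unchanged. Then, with $\epsilon=N^{-3/2}$ and for all $y\in\mathcal Y$,
$$\|\nabla^2F_y\|\le\epsilon,\qquad\|\nabla^2\langle\theta,h\rangle\|\le\epsilon|\theta|,\tag{3}$$
$$|y|\le n^{-1/2},\qquad |h(u)|+\|J_h(u)\|+|\nabla F_y(u)|\le\Gamma^C.\tag{4}$$

For $v\le1$, the law $p^y_{v,b}$ is $1/(2v)$-strongly log-concave. Its mode is within $2v|\nabla F_y(b)|$ of $b$, and its mean squared distance from the mode is at most $2vd$. Hence $X\sim p^y_{v,b}$ satisfies
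$$\mathbb P\left(|X-b|>2v|\nabla F_y(b)|+\sqrt{2vd}+2\sqrt{vt}\right)\le e^{-t}.\tag{5}$$

Define the gap
$$G_y(z)=\max_{y'\in\mathcal Y}\{\langle z,y'-y\rangle-g(y')+g(y)\}.$$
It is nonnegative and $(2/\sqrt n)$-Lipschitz, and $s=F_y+G_y\circ h$. Proposition 1 below selects a point $\bar y\in\mathcal Y$. Given $\bar y$, set
$$\omega(z)=\max\{e^{-G_{\bar y}(z)},e^{-N}\},\qquad w=\omega\circ h,\qquad \tilde\nu\propto w\,p^{\bar y}_{1,u}.$$
Without the floor $e^{-N}$, the law $\tilde\nu$ would equal $\nu_u$.

We reveal a nominal sample in $K$ stages. Let $v_k=(1-\gamma)^k$. The kernel $P_k(b,\cdot)$ draws $X\sim p^{\bar y}_{v_k,b}$ and returns
$$b'=b+\gamma(X-b)+\sqrt{\gamma(1-\gamma)v_k}\,\xi\quad(k<K-1),\qquad b'=X\quad(k=K-1).$$
In the first case, completing the square shows that $X$ given $b'$ has law $p^{\bar y}_{v_{k+1},b'}$. Therefore the functions
$$q_k(b)=\int w\,dp^{\bar y}_{v_k,b}\quad(k<K),\qquad q_K=w$$
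satisfy $P_kq_{k+1}=q_k$.

A *mark* for $b$ at level $k<K$ is the estimate of $q_k(b)$ from Lemma 3, which is accurate within a universal factor $A$. At level $K$ the mark is $w(b)$. The radii $r_k$ come from Lemma 4.

> **Algorithm 1: sampling from $\nu_u$**
>
> **Initialization:** Compute $\bar y$ and a mark $\hat q_0$ for $u$ at level 0.
>
> **Repeat** the following trial at most $\ell^2$ times.
>
> 1. Place $M$ particles at $u$, each with mark $\hat q_0$.
> 2. For $k=0,\dots,K-1$, each particle $(b,\hat q)$ draws $2A^2$ independent candidates $b'\sim P_k(b,\cdot)$. Each candidate receives a fresh mark $\hat q'$ and enters level $k+1$ with probability $\min\{1,\hat q'/(2A^2\hat q)\}$. Abandon the trial as soon as a candidate has $|b'-u|>r_{k+1}$ or a level has more than $2A^2M$ particles.
> 3. Draw $i$ uniformly from $\{1,\dots,2A^2M\}$. If level $K$ has an $i$th particle, output its position and stop.
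>
> **Output** $u$ if no trial succeeds.

### B. Bounded gap between the target and a nominal law

For $X\sim p^y_{v,b}$ with $v\le1$, write
$$H=\mathbb E\,h(X),\qquad\Sigma=\mathrm{Cov}(h(X))+I.$$
Let $\zeta$ be independent of $X$, with density $c_ne^{-\sqrt{n+1}|z|}$ on $\mathbb R^n$. It has mean zero and covariance $I$. Adding this noise makes $h(X)$ log-concave, although $h$ need not be convex.

**Lemma 1.** *The vector $T=h(X)+\zeta$ is log-concave, with mean $H$ and covariance $\Sigma$. Moreover, $\mathbb E\langle\theta,h(X)-H\rangle^4\le C(\theta^\top\Sigma\theta)^2$ for all $\theta$.*

Let $Z$ and $Z_y$ be the normalizing constants of $\nu_u$ and $p^y_{1,u}$. Then $Z/Z_y=\int e^{-G_y\circ h}\,dp^y_{1,u}\le1$. The next statement is an approximate minimax theorem for these integrals.

**Proposition 1.** *We have $Z\ge\Gamma^{-Cn}\min_yZ_y$. With at most $N$ smooth calls and $N$ queries, one finds $\bar y\in\mathcal Y$ such that $Z\ge e^{-N/2}Z_{\bar y}$, except with negligible probability. For such a point, $\mathrm{TV}(\tilde\nu,\nu_u)\le e^{-N/2}$.*

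### C. Gaussian approximation of the weights

The values $q_k(b)$ can be as small as $e^{-N}$, so they cannot be estimated by averaging $w$. We compare them with
$$\Phi(z,\Sigma)=\mathbb E\,\omega(z+\Sigma^{1/2}\xi).$$
The next two statements hold for **every** Borel function $\omega:\mathbb R^n\to[e^{-N},1]$ and every $N\ge\max\{n,8\}$. For a tensor $Q$ of order $k$, let $\|Q\|_\Sigma$ be the supremum of $Q(\theta_1,\dots,\theta_k)$ over $\theta_i^\top\Sigma\theta_i\le1$.

**Lemma 2.** *For $1\le k\le4$ and $\Sigma\succ0$,*
$$|\langle\nabla_z^k\Phi(z,\Sigma),Q\rangle|\le CN^{k/2}\|Q\|_\Sigma\,\Phi(z,\Sigma).$$

**Proposition 2.** *Suppose only that (3) holds with some $\epsilon\le N^{-3/2}$. For every $b$, every $v\le1$ and $X\sim p^y_{v,b}$,*
$$\left|\log\frac{\mathbb E\,\omega(h(X)+\xi)}{\Phi(H,\Sigma)}\right|\le C\epsilon N^{3/2}.$$

In particular, $h(X)+\xi$ and $\mathcal N(H,\Sigma)$ give every Borel set the same probability, up to a constant factor and an additive $Ce^{-N}$. Neither $d$ nor $J_h$ enters the bound. Returning to the particular $\omega$ of Section III-A, we obtain the marks.

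**Lemma 3.** *There is a universal integer $A$ with the following property. For every $b$ and $k<K$, $\tilde O(n^3)$ smooth calls and queries produce $\hat q>0$ with $q_k(b)/A\le\hat q\le Aq_k(b)$, except with negligible probability.*

## IV. Non-asymptotic convergence analysis

The survival probabilities in Algorithm 1 are rarely truncated, because one stage changes $q_k$ very little.

**Lemma 4.** *There are explicit radii $0=r_0\le\dots\le r_K\le\Gamma^C$ with the following property. Let $|b-u|\le r_k$, $b'\sim P_k(b,\cdot)$ and $\rho=q_{k+1}(b')/q_k(b)$. Then $\mathbb E\rho=1$ and $\mathbb E\rho^2\le4$. Except with negligible probability, $\rho\le2$ and $|b'-u|\le r_{k+1}$.*

The errors in the marks cancel along each line of descent. Constant-factor marks therefore give a high-accuracy sample.

**Proposition 3.** *Algorithm 1 uses $\tilde O(n^5)$ smooth calls and queries. Its output law is at negligible total variation distance from $\nu_u$.*

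We now return to the original coordinates. Run the proximal sampler from $\mu_0=\mathcal N(0,I/L)$ with step $\eta$, using Algorithm 1 for each conditional draw. Stop with an arbitrary output if a center has $|u|>\Gamma^{20}/\sqrt L$. The following is our main result.

**Proposition 4.**

*1) If $\pi$ satisfies LSI with constant $C_\pi\le\Gamma/L$, then total variation error $\mathcal E$ is reached with*
$$\tilde O\left(n^{15/2}(1+LC_\pi)\right)$$
*smooth calls and queries. For $\alpha$-strongly convex $s$, one may take $C_\pi=1/\alpha$.*

*2) If $\pi$ is log-concave and $W_2^2(\mu_0,\pi)\le\Gamma/L$, the same holds with*
$$\tilde O\left(n^{15/2}\left(1+LW_2^2(\mu_0,\pi)/\mathcal E^2\right)\right).$$

*3) In case 1, for every $a>0$, error $\mathcal E$ is reached without smooth calls, using*
$$C_a\,n^{15/2}(1+LC_\pi)\,\Gamma^a$$
*queries.*

For comparison, the LSI bound in [1] is $\tilde O(\lambda_h^2DC_\pi\sqrt d/(\sigma\mathcal E))$. Combining the smoothing of [1] with (2) improves this to about $(L+\lambda_h^2D/(\sigma\mathcal E))C_\pi\Gamma^a$. Part 3 removes the term in $\lambda_h^2$ at the price of a polynomial in $n$. Some such price is unavoidable.

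**Proposition 5.** *Let $k$ be the largest odd integer not exceeding $\min\{d,n/2\}$. Consider the potentials*
$$s(x)=\tfrac12|x|^2+\max_{i\le n}\langle a_i,x\rangle,\qquad |a_i|\le2\cdot10^5k^{5/2}.$$
*A randomized algorithm with total variation error at most $1/4$ on all of them needs, in the worst case, at least $(k-1)/2$ queries and smooth calls in total.*

## V. Examples

### A. Maximum of well-conditioned potentials

Let $s=\max_{i\le n}V_i$, where $V_i\in C^2$, $I\preceq\nabla^2V_i\preceq2I$, and $|V_i(0)|,|\nabla V_i(0)|\le d^3$. Take $f=g=0$ and $h=(V_1,\dots,V_n)$, and let $\mathcal Y$ be the simplex with the $\ell_1$ norm. Then $L=2$ and $C_\pi=1$.

By Propositions 4 and 5, for large $d$ the query complexity at error $1/4$ lies between
$$\Omega(\min\{n,d\})\qquad\text{and}\qquad n^{15/2}(nd)^{o(1)}.$$
It is therefore $d^{o(1)}$ exactly when $n=d^{o(1)}$.

### B. Robust Bayesian logistic regression

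Take the worst-case posterior of [1] with a Gaussian prior $\mathcal N(0,I/\alpha)$. Suppose there are $n$ perturbed datasets, each with $S$ observations and a design matrix of operator norm at most $B$. Then $L=\alpha+B^2/4$, $\lambda_h=B\sqrt S$ and $C_\pi=1/\alpha$ are valid constants.

Smoothing gives a condition number bound of order $SB^2\log n/(\alpha\mathcal E)$. Proposition 4 uses $\tilde O(n^{15/2}(1+B^2/\alpha))$ smooth calls. For a fixed number of perturbations, the cost is thus governed by the condition number of the nominal posterior, and the extra factor $S/\mathcal E$ disappears.

## VI. Conclusion

A potential with max-structure can be sampled through its nominal potentials, with an overhead polynomial in the dimension of the dual set. The reduction works with any smooth sampler. With the best known one, it gives subpolynomial dependence on $d$ whenever $n=d^{o(1)}$.

We have not determined the optimal power of $n$, which lies between $1$ and $15/2$. Smoothing remains preferable when $n$ is large and $\lambda_h$ is small. Our bounds count oracle operations, and we make no claim about practical running time.

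## Appendix

Lemma 3 uses Proposition 2, whose proof needs only Lemmas 1 and 2.

### A. Proof of lemmas

**Proof (Lemma 1).** Up to a constant, the joint potential of $(X,T)$ is
$$\max_{|\theta|\le\sqrt{n+1}}\left\{\frac{|x-b|^2}{2v}+F_y(x)+\langle\theta,h(x)-t\rangle\right\}.$$
Each function in braces is jointly convex in $(x,t)$, because $\epsilon(1+\sqrt{n+1})\le1\le1/v$. By Prékopa's theorem, $T$ is log-concave. Its mean and covariance follow from independence.

Jensen's inequality gives $\mathbb E\langle\theta,h(X)-H\rangle^4\le\mathbb E\langle\theta,T-H\rangle^4$. Borell's moment comparison for log-concave variables bounds the right side by $C(\theta^\top\Sigma\theta)^2$. ∎

**Proof (Lemma 2).** After a linear change of variables, we may assume $\Sigma=I$. Differentiating the Gaussian density gives
$$\langle\nabla_z^k\Phi,Q\rangle=\mathbb E[\omega(z+\xi)P(\xi)],$$
where $P$ is the contraction of $Q$ with the $k$th Hermite tensor.

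The polynomial $P$ is a sum of at most ten terms. Each takes $j$ traces of $Q$ and inserts $\xi$ in the remaining slots, so it is bounded by $\|Q\|_I\,n^j|\xi|^{k-2j}$. Since $N\ge n$, Gaussian moment bounds give $\|P\|_{L^N}\le CN^{k/2}\|Q\|_I$.

Hölder's inequality and $e^{-N}\le\omega\le1$ now give
$$\mathbb E[\omega|P|]\le\Phi^{1-1/N}\|P\|_{L^N}\le e\,\Phi\,\|P\|_{L^N}.\qquad∎$$

**Proof (Lemma 3).** The function $\log\omega$ is $(2/\sqrt n)$-Lipschitz, so $e^{-2}\le\mathbb E\,\omega(z+\xi)/\omega(z)\le e^3$ for every $z$. By Proposition 2, $q_k(b)$ is within a universal factor of $\Phi(H,\Sigma)$.

We use the following result [25]. For $m\ge n$ independent isotropic log-concave vectors in $\mathbb R^n$, the empirical second-moment matrix is within $C\sqrt{n/m}$ of $I$ in operator norm, with probability at least $1-Ce^{-c\sqrt n}$. Appending a constant number of independent Gaussian coordinates makes this probability at least $0.95$ for every $n$.

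Draw $m=CnN^2$ copies of $T$, with empirical mean $\hat H$ and empirical covariance $\hat\Sigma$. Apply the result above to $\Sigma^{-1/2}(T-H)$, using Lemma 1, and apply Chebyshev's inequality to the mean. With probability at least $0.9$,
$$\|\hat H-H\|_\Sigma\le1/N,\qquad\|\hat\Sigma-\Sigma\|_\Sigma\le1/N.$$

Along the segment from $(H,\Sigma)$ to $(\hat H,\hat\Sigma)$, the covariance stays between $\Sigma/2$ and $2\Sigma$. The heat equation gives $\partial_\Sigma\Phi=\frac12\nabla_z^2\Phi$. Lemma 2 with $k=1,2$ then bounds the derivative of $\log\Phi$ along the segment by $C$.

Thus $\Phi(\hat H,\hat\Sigma)$, which costs no further queries, is within a universal factor of $q_k(b)$ with probability at least $0.9$. Take the median of $\ell^2$ independent repetitions. ∎

**Proof (Lemma 4).** The identity $\mathbb E\rho=1$ is $P_kq_{k+1}=q_k$.

First let $k<K-1$. By (3), (4), (5) with $t=N$, and a Gaussian tail bound, except with negligible probability,
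$$|b'-u|\le(1+\gamma v_k)|b-u|+\sqrt{v_k}\,\Gamma^{C_1}$$
for a universal $C_1$. Define $r_{k+1}=(1+\gamma v_k)r_k+\sqrt{v_k}\,\Gamma^{C_1}$. Since $\sum\gamma v_k\le1$ and $\sum\sqrt{v_k}\le2/\gamma$, these radii are at most $2e\Gamma^{C_1}/\gamma\le\Gamma^C$.

For $j<K$ and any $b$, the vector $v_j\nabla\log q_j(b)$ is the difference between the means of $w\,p^{\bar y}_{v_j,b}/q_j(b)$ and $p^{\bar y}_{v_j,b}$. The density ratio of these laws is at most $e^N$, so their KL divergence is at most $N$. Talagrand's inequality gives
$$|\nabla\log q_j|\le2\sqrt{N/v_j}.$$

The law of $b'$ has LSI constant at most $2\gamma^2v_k+\gamma(1-\gamma)v_k\le2\gamma v_k$. Hence $\log\rho$ is sub-Gaussian with variance proxy at most $16\gamma N=16/\ell^3$. Its mean is nonpositive by Jensen's inequality. Both claims about $\rho$ follow.

Now let $k=K-1$ and put $r_K=r_{K-1}+1$. The variance $v_{K-1}\le e^{-\ell^2/2}$ is negligible. By (5), $|b'-b|$ is negligible outside an event of probability $e^{-3N}$. On the unit ball around $b$ we have $\|J_h\|\le\Gamma^C$. So outside that event, $|\log w(b')-\log w(b)|\le1/10$.

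It follows that $q_{K-1}(b)\ge e^{-1/10}(1-e^{-3N})w(b)$, and hence $\rho\le3/2$ outside the event. Since $\rho\le e^N$ always, $\mathbb E\rho^2\le9/4+e^{-N}\le4$. ∎

### B. Proof of propositions

**Proof (Proposition 1).** *The gap.* The function $\Psi(y)=\log Z_y$ is continuous and convex. Let $y^*$ minimize it, and let $X,H,\Sigma,T$ refer to $p^{y^*}_{1,u}$. The function $\Psi-g$ has gradient $-H$ at $y^*$. Optimality therefore gives
$$g(y)-g(y^*)\ge\langle H,y-y^*\rangle\qquad(y\in\mathcal Y),$$
which says that $G_{y^*}(H)=0$. Let $\varrho$ be the density of $T$. Since $2/\sqrt n\le\sqrt{n+1}$,
$$Z/Z_{y^*}\ge\mathbb E\,e^{-\sqrt{n+1}|h(X)-H|}=\varrho(H)/c_n.$$
By Lemma 1, Jensen's inequality and the Gaussian entropy bound,
$$\log\varrho(H)\ge\mathbb E\log\varrho(T)\ge-\tfrac12\log\det(2\pi e\Sigma).$$
The Poincaré inequality and (3)–(5) give $\|\Sigma\|\le1+2\mathbb E\|J_h(X)\|^2\le\Gamma^C$. Also $1/c_n\ge(2/\sqrt{n+1})^n$, because $|z|\le\|z\|_1$. Hence $Z/Z_{y^*}\ge\Gamma^{-Cn}$.

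*Finding $\bar y$.* Take volumes and centroids in the affine hull of $\mathcal Y$, and start with $\mathcal Y_0=\mathcal Y$. At step $j\le N$, let $y_j$ be the centroid of $\mathcal Y_{j-1}$ and draw $X_j\sim p^{y_j}_{1,u}$. Set
$$\chi_j(y)=F_{y_j}(X_j)-F_y(X_j),\qquad \mathcal Y_j=\{y\in\mathcal Y_{j-1}:\chi_j(y)<0\}.$$
The convex function $\chi_j$ is known after one query. Stop when $\min_{\mathcal Y}\max_{i\le j}\chi_i\ge-1$. The minimax theorem then provides convex weights $a_i$ with $\sum a_i\chi_i\ge-1$ on $\mathcal Y$. Return $\bar y=\sum a_iy_i$. If the procedure never stops, return any point.

Except with negligible probability, (5) bounds all the $\chi_i$ on $\mathcal Y$ by some $B\le\Gamma^C$. If the procedure does not stop at step $j$, there is $y'$ with $\chi_i(y')<-1$ for all $i\le j$. By convexity, $\mathcal Y_j$ contains $(By'+\mathcal Y)/(1+B)$. Its relative volume is therefore at least $(1+B)^{-n}$.

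On the other hand, $\mathcal Y_j$ is convex and omits the centroid $y_j$. By Grünbaum's theorem, each step multiplies the volume by at most $1-1/e$. The procedure thus stops within $Cn\ell<N$ steps.

Given the past, $\mathbb E\,e^{\chi_j(y^*)}=Z_{y^*}/Z_{y_j}$. By Markov's inequality, except with probability $Ne^{-N/4}$, every step satisfies
$$\chi_j(y^*)\le\Psi(y^*)-\Psi(y_j)+N/4.$$
Averaging with the weights $a_j$ and using convexity gives $\Psi(\bar y)\le\Psi(y^*)+1+N/4$. Together with the first part, this yields $Z/Z_{\bar y}\ge e^{-N/2}$.

Finally, the floor adds mass at most $e^{-N}$ to a measure of mass $Z/Z_{\bar y}$. This proves the total variation bound. ∎

**Proof (Proposition 2).** *Derivatives of the moments.* Regard $H$ and $\Sigma$ as smooth functions of $(v,b)$, and let $\partial_e$ denote the derivative in $b$ along a unit vector $e$. For a $C^1$ function $\varphi$ that grows polynomially together with its gradient, differentiation and integration by parts give
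$$\partial_e\mathbb E\varphi=\frac1v\mathrm{Cov}(\varphi,\langle e,X\rangle)=\mathbb E\langle e,\nabla\varphi\rangle-\mathrm{Cov}(\varphi,\langle e,\nabla F_y\rangle).\tag{6}$$

Fix $(v,b)$ and a vector $\theta$ with $\theta^\top\Sigma\theta\le1$, so that $|\theta|\le1$. Let $\psi=\langle\theta,h-H\rangle$, with $H$ frozen at this point. Then $\mathbb E\psi=0$ and $\mathbb E\psi^2\le1$. By Lemma 1, $\mathbb E\psi^4\le C$.

The first equality in (6) and the Poincaré inequality give
$$|\langle\theta,\partial_eH\rangle|\le\sqrt{2/v}.\tag{7}$$
The second equality, applied to $\psi^2$, gives
$$\theta^\top(\partial_e\Sigma)\theta=2\,\mathrm{Cov}(\psi,\langle e,\nabla\psi\rangle)-\mathrm{Cov}(\psi^2,\langle e,\nabla F_y\rangle).$$
By (3), both $\langle e,\nabla\psi\rangle$ and $\langle e,\nabla F_y\rangle$ are $\epsilon$-Lipschitz, so their variances are at most $2v\epsilon^2$. Cauchy–Schwarz and the symmetry of $\partial_e\Sigma$ give
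$$\|\partial_e\Sigma\|_\Sigma\le C\epsilon\sqrt v.\tag{8}$$

Define
$$Q_3=\sum_{i=1}^d\partial_iH\otimes\partial_i\Sigma,\qquad Q_4=\sum_{i=1}^d\partial_i\Sigma\otimes\partial_i\Sigma.$$
Evaluated at fixed arguments, each tensor is an inner product of two gradients in $b$. Inequalities (7) and (8) hold for every unit $e$, so they bound the lengths of these gradients. Therefore
$$\|Q_3\|_\Sigma\le C\epsilon,\qquad\|Q_4\|_\Sigma\le C\epsilon^2,\tag{9}$$
uniformly in $b$ and $v\le1$.

*Interpolation.* Let $(B_t)_{0\le t\le v}$ be Brownian motion from $b$, with its path law reweighted by $e^{-F_y(B_v)}$. Then $B_v\sim p^y_{v,b}$. Given the path up to time $t<v$, the endpoint has law $p^y_{v-t,B_t}$. By Girsanov's theorem, the martingale part of $B$ is a standard Brownian motion $W$.

Put $H_t=H(v-t,B_t)$ and $\Sigma_t=\Sigma(v-t,B_t)$. Both $H_t$ and $\Sigma_t+H_tH_t^\top$ are conditional expectations, hence martingales. Thus
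$$dH_t=\sum_i\partial_iH\,dW^i_t,\qquad d\Sigma_t=\sum_i\partial_i\Sigma\,dW^i_t-\sum_i\partial_iH\,\partial_iH^\top dt.$$

Apply Itô's formula to $\Phi_t=\Phi(H_t,\Sigma_t)$. Since $\partial_\Sigma\Phi=\frac12\nabla_z^2\Phi$, the drift of $\Sigma_t$ cancels the quadratic variation of $H_t$. The remaining drift is
$$\tfrac12\langle\nabla_z^3\Phi,Q_3\rangle+\tfrac18\langle\nabla_z^4\Phi,Q_4\rangle.$$
By Lemma 2 and (9), its absolute value is at most $C(\epsilon N^{3/2}+\epsilon^2N^2)\Phi_t\le\kappa\Phi_t$, where $\kappa=C'\epsilon N^{3/2}$.

Since $\Phi$ is bounded, $e^{-\kappa t}\Phi_t$ is a supermartingale and $e^{\kappa t}\Phi_t$ is a submartingale on $[0,v)$. As $t\uparrow v$, martingale convergence gives $H_t\to h(B_v)$ and $\Sigma_t\to I$. By bounded convergence,
$$e^{-\kappa v}\Phi_0\le\mathbb E\,\omega(h(B_v)+\xi)\le e^{\kappa v}\Phi_0.\qquad∎$$

**Proof (Proposition 3).** A trial draws at most $M_*=4A^4KM=\tilde O(n^2)$ candidates, and each mark costs $\tilde O(n^3)$. This proves the cost bound.

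For the accuracy, condition on $\bar y$ satisfying Proposition 1 and on $\hat q_0$ being accurate. Call a candidate *good* if its mark is accurate within the factor $A$, its ratio satisfies $\rho\le2$, and it obeys the radius bound. By Lemmas 3 and 4, a candidate drawn by an initial or good particle is bad with probability at most some negligible $\delta$. A good candidate of such a particle has $\hat q'\le2A^2\hat q$, so its survival probability is not truncated.

Consider an *ideal trial* that discards bad candidates and is never abandoned. For $\varphi\ge0$, let
$$\Xi_k(\varphi)=\sum_{(b,\hat q)\text{ at level }k}\varphi(b)/\hat q.$$
The survival probability cancels the candidate's mark. Writing $\mathcal F_k$ for the history up to level $k$, we get
$$\mathbb E[\Xi_{k+1}(\varphi)\mid\mathcal F_k]=\sum_{(b,\hat q)}\frac{\mathbb E[\varphi(b')\mathbf 1_{\rm good}]}{\hat q}\le\Xi_k(P_k\varphi).\tag{10}$$

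*The expected final population.* Let $U_k=\Xi_k(q_k)$, so that $U_0\in[M/A,AM]$. Lemma 4 and Cauchy–Schwarz give $\mathbb E[\rho\mathbf 1_{\rm bad}]\le2\sqrt\delta$. Hence
$$(1-2\sqrt\delta)U_k\le\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k.$$

Let $\Lambda(S)=\Xi_K(w\mathbf 1_S)$, which is the number of final particles in a Borel set $S$. Iterating (10) gives $\mathbb E\Lambda(S)\le U_0\tilde\nu(S)$. The total mass satisfies $\mathbb E\Lambda(\mathbb R^d)=\mathbb EU_K\ge(1-2K\sqrt\delta)U_0$. Therefore, uniformly in $S$,
$$|\mathbb E\Lambda(S)-U_0\tilde\nu(S)|\ \text{ is negligible}.\tag{11}$$

*The population bound.* Let $\tau$ be the first $k$ with $U_k>2AM$. Every particle contributes between $1/A$ and $A$ to $U_k$. So each level before $\tau$ has at most $2A^2M$ particles, and at most $M_*$ candidates are drawn up to level $\min\{\tau,K\}$.

Given $\mathcal F_k$, the variable $U_{k+1}$ is a sum of independent contributions in $[0,A]$, one for each candidate, with total mean at most $U_k$. Thus $U_{\min\{\tau,K\}}-U_0$ is bounded above by a sum of at most $M_*$ martingale differences of size at most $A$. Azuma's inequality gives
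$$\mathbb P(\tau\le K)\le\exp\left(-\frac{(AM)^2}{2M_*A^2}\right)=e^{-\ell^3/(8A^4)}.$$
By the supermartingale property,
$$\mathbb E[U_K\mathbf 1_{\tau\le K}]\le\mathbb E[U_\tau\mathbf 1_{\tau\le K}]\le AM_*\,\mathbb P(\tau\le K),$$
which is negligible. So (11) also holds with $\Lambda(S)\mathbf 1_{\tau>K}$ in place of $\Lambda(S)$.

*The output.* The real and ideal trials coincide unless $\tau\le K$ or one of the first $M_*$ candidates is bad. Both events have negligible probability. A real trial therefore outputs a point of $S$ with probability
$$\frac{U_0}{2A^2M}\,\tilde\nu(S),$$
up to a negligible error that is uniform in $S$. The prefactor is at least $1/(2A^3)$. Hence all $\ell^2$ trials fail with negligible probability, and the first successful output is at negligible distance from $\tilde\nu$. Proposition 1 completes the proof. ∎

**Proof (Proposition 4).** Rescale so that $L=1$, and consider first the exact proximal sampler.

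In case 1, $|\nabla s(x)|\le\Gamma+|x|$ almost everywhere. LSI gives
$$\mathrm{KL}(\mu_0\|\pi)\le\tfrac12C_\pi\,\mathbb E_{\mu_0}|\nabla s(x)-x|^2\le\Gamma^4.$$
By Section II-B, the divergence falls below $\mathcal E^2/2$ after $O((1+C_\pi/\eta)\ell)$ iterations. In case 2, this takes $\lceil2W_2^2(\mu_0,\pi)/(\eta\mathcal E^2)\rceil$ iterations. Pinsker's inequality then gives error at most $\mathcal E/2$. Since $1/\eta=n^{5/2}\ell^3$, both iteration counts are at most $\Gamma^7$.

In both cases $W_2(\mu_j,\pi)\le\Gamma^3$ for all $j\ge0$, by Talagrand's inequality in case 1 and by monotonicity in case 2. Thus $W_2(\mu_j,\mu_0)\le2\Gamma^3$, and every center satisfies $\mathbb E|u|\le\Gamma^4$. By Markov's inequality, all centers obey $|u|\le\Gamma^{20}$ except with probability $\Gamma^{-9}$.

While this bound holds, Proposition 3 couples each implemented step to the exact step with negligible failure probability. The total error is therefore at most $3\mathcal E/4$. Multiplying the iteration counts by $\tilde O(n^5)$ proves parts 1 and 2.

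For part 3, there are at most $\Gamma^C$ smooth calls. Each has condition number at most 2. Each also satisfies $v|\nabla F_y(b)|^2\le\Gamma^C$, by (3), (4) and the radius bound. Implement every call by (2), with $x_0=b$ and $\delta=\Gamma^{-C'}$. For a large universal $C'$, the errors sum to at most $\mathcal E/4$. Each call costs at most $C_a\Gamma^{Ca}$ queries. Rescaling $a$ absorbs the constant in the exponent and the logarithms. ∎

**Proof (Proposition 5).** Let $O$ be Haar distributed on the $k\times k$ orthogonal matrices, and let $x'$ denote the first $k$ coordinates of $x$. With $\lambda=10^5k^{5/2}$, set
$$s(x)=\tfrac12|x|^2+\lambda\|(I-O)x'\|_\infty.$$
This has the stated form with $2k$ pieces; repeat pieces to obtain $n$. A query can be answered with one product by $O$ and one by $O^\top$. A smooth call samples a Gaussian whose mean is determined by one product by $O^\top$.

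Say that $x$ *passes* if $x'\ne0$ and $|(I-O)x'|\le|x'|/(10k)$. Checking this takes one more product.

Suppose $\det O=1$. Since $k$ is odd, $O$ fixes a unit vector, and $X\sim\pi$ is standard Gaussian along it. So $|X'|\ge1/100$ with probability at least $0.99$. Integration by parts gives
$$\mathbb E|X'|^2+\lambda\,\mathbb E\|(I-O)X'\|_\infty=k.$$
By Markov's inequality, $|(I-O)X'|\le100k^{3/2}/\lambda=1/(1000k)$ with probability at least $0.99$. The algorithm's output therefore passes with probability at least $0.98-1/4=0.73$.

Suppose $\det O=-1$. Then $-O$ is Haar distributed on $SO(k)$. Its eigenvalues are $1$ and pairs $e^{\pm i\vartheta_j}$, where the angles have one-point density
$$\frac2\pi\sum_{j=1}^{(k-1)/2}\sin^2\left((j-\tfrac12)\vartheta\right)\le\frac k\pi$$
on $[0,\pi]$ [26, Chapter 3]. The singular values of $I-O$ are $2$ and the numbers $2\cos(\vartheta_j/2)\ge2(\pi-\vartheta_j)/\pi$. Hence a passing point exists with probability at most $1/20$.

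Now condition on the algorithm's randomness and on the answers to $m<k$ adaptive products by $O$ or $O^\top$. These answers determine $O$ on a subspace $E$ of dimension at most $m$. By Haar invariance and induction on $m$, the matrix $O$ is uniform among the orthogonal matrices with that restriction to $E$. Right multiplication by a reflection fixing $E$ preserves this law and reverses the determinant. The answers are therefore independent of $\det O$.

An algorithm with fewer than $(k-1)/2$ queries and smooth calls, followed by the test, uses fewer than $k$ products. Its output would then pass with the same probability for both signs of $\det O$, contradicting the two bounds above. ∎
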